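# A Short Proof of Efficiency, Truthfulness and Participation in Markets with Strategic Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller repeatedly assigns tasks to resources. Their states are known only to self-interested agents, and the value of an assignment to one agent depends on the states of the others. Nath, Zoeter, Narahari and Dance showed that in such a market a two-stage pivot mechanism is efficient, within period ex-post incentive compatible, and within period ex-post individually rational.

We obtain all three properties as cases of one inequality, whose proof is a single telescoping sum. The argument needs no single-deviation principle, no separate computation of continuation utilities, and no optimality theorem for Markov decision processes. It applies directly to randomized, history-dependent misreports in both stages of every round.

## 1 Introduction

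Consider a firm that hires outside teams to carry out its projects. A team that has just finished a job may be tired, and only the team knows whether it is. The project owner cares, because a tired team delivers less. If these states were public, scheduling the teams would be a Markov decision process (MDP). Since they are private, the controller also needs payments that make the agents willing to take part and to report honestly.

Nath et al. (2011) solve this problem with the *generalized dynamic pivot mechanism* (GDPM). It combines the payments of Bergemann and Välimäki (2010) with the idea of Mezzetti (2004) that agents should report their realized values after the allocation. Their proof takes an agent's continuation utility to be her marginal contribution to welfare, and then examines a misreport in one round. The journal version (Nath et al., 2015), which adds a penalty to the payment, computes the continuation utility explicitly. It covers longer deviations by the single-deviation principle and treats participation in a second theorem. He and Li (2016) use observed values to construct a different, budget-balanced mechanism.

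The shortest related proofs that we know assume *private values*, and they follow two routes. Bergemann and Välimäki (2010) and Yoon (2020) identify the truthful continuation utility, check one round, and invoke the single-deviation principle. Cavallo (2008) and Cavallo et al. (2009) sum the payments and find that an agent's utility is the social welfare minus a term she cannot influence. Her incentives are then those of the team mechanism (Cavallo et al., 2006; Athey and Segal, 2013). This second route is the closest to ours. Both routes rest on the MDP optimality theorem, which says that a stationary policy attaining the maximum in the Bellman equation is optimal among all policies.

Our proof uses the fact that an agent's payoff in each round of GDPM is a *Bellman residual*. The social value of the round is another one. One bound on discounted sums of residuals therefore gives efficiency, truthfulness and participation together. The identity behind this bound is classical. It is the verification argument of dynamic programming (see Puterman, 2005), and it underlies potential-based reward shaping (Ng et al., 1999) and the performance difference lemma (Kakade and Langford, 2002). The contribution of this paper is to reduce the whole theorem to that identity, proved once.

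Sections 2 and 3 give the definitions and assumptions. Section 4 contains the mechanism and the proof, Section 5 works through an example, and Section 6 concludes.

## 2 Model and Background

The model is that of Nath et al. (2011). The agents are the task owners and resources, indexed by $N=\{0,1,\dots,n\}$. In round $t$, agent $i$ privately observes her type $\theta_{i,t}$, which lies in a measurable space $\Theta_i$. The type profile is $\theta_t=(\theta_{i,t},\theta_{-i,t})\in\Theta=\prod_i\Theta_i$. All functions and strategies are assumed measurable.

The controller selects a set of agents $a_t\in A=2^N$. Agent $i$ obtains the expected value $v_i(a_t,\theta_t)$, which may depend on the types of other agents. We write $v=\sum_{j\in N}v_j$ for the social value. Given everything that has happened so far, the next profile has law $F(\cdot\mid a_t,\theta_t)$. The common discount factor is $\delta\in(0,1)$.

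The environment and the mechanism studied here are stationary and have no memory. We may therefore number the current round $0$. A statement for every $\theta_0$ then holds in every round and after every history.

A **play** from $\theta_0$ is a random sequence $(\theta_t,a_t)_{t\ge0}$ in which $\theta_{t+1}$ has law $F(\cdot\mid a_t,\theta_t)$ given $\theta_0,a_0,\dots,\theta_t,a_t$. Every policy of the controller generates a play. So does every profile of reporting strategies in a mechanism, because reports affect types only through allocations. For bounded $h:\Theta\to\mathbb R$, put $P_ah(\theta)=\int h(\theta')\,F(d\theta'\mid a,\theta)$. Along any play,

$$\mathbb E\,[P_{a_t}h(\theta_t)]=\mathbb E\,[h(\theta_{t+1})].\tag{1}$$

**Definition 1** *(Efficiency, EFF) A rule $a^*:\Theta\to A$ is efficient if, for every $\theta_0$, the play with $a_t=a^*(\theta_t)$ maximizes $\mathbb E\sum_{t\ge0}\delta^t v(a_t,\theta_t)$ among all plays from $\theta_0$.*

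**Strategic agents:** An agent's payoff in a round is her value plus the payment she receives. A strategy $\sigma_i$ specifies all her reports. It may be randomized, and it may depend on the entire history, including the past and current types of the others. Let $U_i(\sigma_i,\theta_0)$ be her expected discounted payoff, under the true type dynamics, when all other agents always report truthfully. Let $\tau_i$ be her truthful strategy.

**Definition 2** *(Within Period Ex-post Incentive Compatibility, EPIC) A mechanism is EPIC if $U_i(\tau_i,\theta_0)\ge U_i(\sigma_i,\theta_0)$ for all $i$, $\theta_0$ and $\sigma_i$.*

The definition of Nath et al. (2011) is the special case in which $\sigma_i$ misreports only in the current round.

**Definition 3** *(Within Period Ex-post Individual Rationality, EPIR) A mechanism is EPIR if $U_i(\tau_i,\theta_0)\ge0$ for all $i$ and $\theta_0$.*

## 3 The Market with Interdependent Values

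After each allocation, a state of the world $\omega_t$ is drawn from a known law $\Pi$, independently of the past. Agent $i$ observes her realized value $V_i(a_t,\theta_t,\omega_t)$, whose mean under $\Pi$ is $v_i(a_t,\theta_t)$. Values may have either sign, so the market can contain both buyers and sellers. As in Nath et al. (2011), the payoff of round $t$ enters $U_i$ through its average over $\omega_t$.

**Assumptions:**

- **(A1)** Each $v_i$ is bounded.
- **(A2)** Transitions are independent across agents: $F(d\theta'\mid a,\theta)=\prod_j F_j(d\theta'_j\mid a,\theta_j)$.
- **(A3)** If $i\notin a$, then $v_i(a,\theta)=0$ and no $v_j(a,\theta)$ depends on $\theta_i$.

These all come from Section 3 of Nath et al. (2011). The second half of (A3) is the Observation stated there, in the precise form given by Nath et al. (2015, Definition 3).

## 4 The Generalized Dynamic Pivot Mechanism

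### 4.1 The Two Reporting Stages

In Stage A of round $t$, the agents report types $\hat\theta_t$ and the controller chooses the allocation. In Stage B, they observe their realized values and report values $\hat V_t=(\hat V_{j,t})_{j\in N}$, after which payments are made. A truthful agent is truthful in both stages.

### 4.2 The Allocation and Payment Rule

The **residual** of a bounded function $h:\Theta\to\mathbb R$ is

$$R_h(a,\theta)=v(a,\theta)+\delta P_ah(\theta)-h(\theta).$$

The welfare $W(\theta)$ and the welfare without agent $i$, $W_{-i}(\theta)$, are the bounded solutions of the Bellman equations

$$\max_{a\in A}R_W(a,\theta)=0,\qquad \max_{a\in A:\ i\notin a}R_{W_{-i}}(a,\theta)=0\qquad\text{for all }\theta.\tag{2}$$

Let $a^*(\theta)$ and $a^*_{-i}(\theta)$ attain the two maxima, with ties broken in any measurable way.

Each equation asks for a fixed point of a map $h\mapsto\max_a[v(a,\cdot)+\delta P_ah]$. This map is a $\delta$-contraction of the bounded measurable functions in the supremum norm. By Banach's theorem it has a unique fixed point, which is the limit of its iterates from $0$.

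By (A2), if $h$ does not depend on $\theta_i$, then neither does $P_ah$, for any fixed $a\in A$. Together with (A3), this shows that no iterate for the second equation depends on $\theta_i$. Hence

$$W_{-i}(\theta)\ \text{ and }\ P_aW_{-i}(\theta)\ \text{ do not depend on }\theta_i,\text{ for each fixed }a\in A.\tag{3}$$

**Mechanism 1 (GDPM; Nath et al., 2011)** *After Stage A, select $a_t=a^*(\hat\theta_t)$. After Stage B, pay agent $i$*

$$p_i^*(\hat\theta_t,\hat V_t)=\sum_{j\ne i}\hat V_{j,t}+\delta P_{a_t}W_{-i}(\hat\theta_t)-W_{-i}(\hat\theta_t).\tag{4}$$

### 4.3 The Main Result

**Theorem 1 (Nath et al., 2011)** *Under (A1)–(A3), GDPM satisfies EFF, EPIC and EPIR.*

**Proof:** We first show that, for every bounded $h$ and every play from $\theta_0$,

$$\mathbb E\sum_{t\ge0}\delta^tR_h(a_t,\theta_t)\ \le\ W(\theta_0)-h(\theta_0),\quad\text{with equality if }a_t=a^*(\theta_t)\text{ for all }t.\tag{5}$$

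Let $m_t=\mathbb E[(W-h)(\theta_t)]$, which is a bounded sequence. The definition of the residual and Equation 1 give

$$\mathbb E\,R_h(a_t,\theta_t)=m_t-\delta m_{t+1}+\mathbb E\,R_W(a_t,\theta_t).\tag{6}$$

By (2), the last term is at most $0$, and it equals $0$ if $a_t=a^*(\theta_t)$. Multiply by $\delta^t$ and sum over $t$. The terms in $m$ telescope to $m_0$, which proves (5).

*EFF.* Take $h=0$. Since $R_0=v$, (5) says that $a^*$ attains welfare $W(\theta_0)$ and that no play attains more.

*EPIC.* Let agent $i$ use any strategy while the others are truthful. Then $\hat V_{j,t}=V_j(a_t,\theta_t,\omega_t)$ for $j\ne i$. Also $\hat\theta_{-i,t}=\theta_{-i,t}$, so by (3) we may replace $\hat\theta_t$ by $\theta_t$ on the right side of (4), keeping $a_t$ fixed. Her payoff in round $t$, averaged over $\omega_t$, is therefore

$$v(a_t,\theta_t)+\delta P_{a_t}W_{-i}(\theta_t)-W_{-i}(\theta_t)=R_{W_{-i}}(a_t,\theta_t).$$

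Truthful reporting makes $a_t=a^*(\theta_t)$ in every round. So (5) with $h=W_{-i}$ gives

$$U_i(\sigma_i,\theta_0)\ \le\ W(\theta_0)-W_{-i}(\theta_0)\ =\ U_i(\tau_i,\theta_0).$$

*EPIR.* Keep $h=W_{-i}$ and apply (5) to the play with $a_t=a^*_{-i}(\theta_t)$. By (2), every term on the left is zero. Hence $0\le W(\theta_0)-W_{-i}(\theta_0)=U_i(\tau_i,\theta_0)$. ∎

**Discussion:** Nath et al. (2011) describe $W$ both as the maximal welfare and through its Bellman equation. We used only the equation. The EFF step shows that the two descriptions agree, and the same step in the market $N\setminus\{i\}$ does so for $W_{-i}$. Mechanism 1 is thus exactly their mechanism.

Truthfulness is also optimal from the middle of a round, whatever was reported in Stage A. An agent's value report changes neither her own payment nor the law of the next profile, and Theorem 1 applies from the next round on. The convention of Nath et al. (2011) that indifferent agents tell the truth selects this best response. It is not needed for the inequalities.

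The proof also covers the mechanism of Nath et al. (2015), which has no $\omega$ and subtracts the penalty $(\hat V_{i,t}-v_i(a_t,\hat\theta_t))^2$ from (4). The penalty is nonnegative, and it vanishes when everyone is truthful. It therefore preserves both the upper bound on $U_i(\sigma_i,\theta_0)$ and the value of $U_i(\tau_i,\theta_0)$.

**Comparison with earlier proofs:** The single-deviation route needs the truthful continuation utility, a one-round comparison, the single-deviation principle and the MDP optimality theorem. Inequality (5) replaces all four.

The route of Cavallo (2008) telescopes $W_{-i}$, which turns the agent's problem into the controller's. It still needs the MDP optimality theorem, in a form that covers the history-dependent policies a lying agent can induce. Equation 6 telescopes $W-W_{-i}$ instead. This computation is no longer, but its remainder is nonpositive term by term, so nothing further is needed. The optimality theorem becomes the case $h=0$, and participation becomes another case of the same inequality.

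## 5 An Illustrative Example

**Setup:** Agent 0 is a project owner with a single type. Agents 1 and 2 are teams, each either fresh (H) or tired (L). A selected team has value $-1$ and is tired in the next round. An unselected team is fresh in the next round. When selected, the owner has value $4$ if some selected team is fresh, $2$ if only tired teams are selected, and $0$ if no team is selected. There is no noise, and $\delta=1/2$. We write profiles as (type of team 1, type of team 2).

The rule $a^*$ selects the owner and one team, fresh if possible, with ties going to team 1. Substitution in (2) verifies Table 1.

| Profile | (H,H) | (H,L) | (L,H) | (L,L) |
|---|---|---|---|---|
| $W$ | 6 | 6 | 6 | 4 |
| $W_{-1}$ | 4 | 2 | 4 | 2 |

Table 1: Welfare with and without team 1.

**A persistent misreport:** Start at (L,H). Under truthful reports the teams alternate, and team 1 receives payoffs $0,3,0,3,\dots$. Their discounted sum is $2$, which equals $W-W_{-1}$ at this profile.

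Suppose instead that team 1 always claims to be fresh. It is then selected in every round, and the true profile stays at (L,H). Its payoff is $-1$ per round, or $-2$ in total. Equation 6 accounts for the loss exactly: $R_W=1+3-6=-2$ in every round, and these terms have discounted sum $-4$.

**The meaning of $W_{-i}$:** The maximum defining $W_{-i}$ must range over allocations that exclude $i$. This is how Nath et al. (2011) use it in their proof, and it is explicit in Nath et al. (2015, Equation 8). Suppose that we only dropped team 1's cost from the objective and still allowed it to work. Alternating from (H,H) would yield $4,3,4,3,\dots$, with discounted sum $22/3>6$. By the equality case of (5), team 1 would then have negative utility when truthful.

## 6 Conclusions and Future Work

The three properties of GDPM are three readings of inequality (5):

- With $h=0$, it gives efficiency.
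- With $h=W_{-i}$, along the play induced by a reporting strategy, it gives incentive compatibility.
- With $h=W_{-i}$, along the optimal play without agent $i$, it gives individual rationality.

We have not addressed budget balance or the direction of payments in each round. Nath et al. (2011) ask how far these can be combined with the three properties above. The EPIC step works with any bounded function of $\theta_{-i}$ in place of $W_{-i}$, so the resulting family of dynamic Groves payments is a natural place to study that question.
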